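# On the Oracle Property of the Adaptive LASSO in Autoregressions with Arbitrary Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2012, 2016) proved that the Adaptive LASSO is oracle efficient in a Dickey–Fuller regression of fixed order which is stationary or has a single root at unity. We remove the restriction on the roots. With least squares weights the estimator stays oracle efficient when any two roots are unrestricted, and it can fail when three are. Recomputing the weights from the latest estimate repairs the failure: with $k\ge2$ unrestricted roots, $k-1$ rounds always suffice, while fewer than $k/2$ may not. The roots can be repeated, seasonal or explosive and can vary with the sample size $T$. The errors need only a finite variance. With $\log p$ rounds, the number of candidate lags $p$ can grow at any rate $o(\sqrt T/\log T)$.

The main tool is a finite sample theorem, valid for every design of full column rank, under which reweighting deletes $n$ irrelevant variables in at most $n$ rounds.

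*Keywords:* Adaptive LASSO, oracle efficiency, reweighting, unit roots, explosive roots, autoregression.

*JEL classification:* C13, C22.

## 1. Introduction

The LASSO of Tibshirani (1996) estimates and selects by solving one convex problem. Zou (2006) weighted its penalty by a preliminary estimate. He showed that the resulting Adaptive LASSO has the oracle property of Fan and Li (2001): it finds the relevant variables and estimates their coefficients as well as least squares on those variables alone. Kock (2012, 2016) established this property for

$$\Delta y_t=\rho^*y_{t-1}+\sum_{j=1}^p\beta_j^*\Delta y_{t-j}+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

His theorems take $p$ and the parameters as fixed and assume four moments. All characteristic roots must be stable, except possibly for a simple root at one. Caner and Knight (2013) study the Bridge estimator in the same regression.

Later work has widened the class of regressors. Lee, Shi and Gao (2022) found that the Adaptive LASSO can retain irrelevant cointegrated predictors, and that a second Adaptive LASSO after a least squares refit removes them. Their predictors are integrated of order at most one. Reichold and Schneider (2025) give moving parameter asymptotics with local to unity regressors. Chen, Liao, Mei and Shi (2026) use folded concave penalties for many cointegrated predictors.

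For autoregressions, the closest result we know is that of Huang, Ing and Tsay (2025), who combine forward regression with thresholding. They allow any fixed configuration of unit roots, but no explosive roots. They require at least four moments and $o(T^{1/2-\vartheta})$ lags for some $\vartheta>0$. They also allow exogenous predictors and conditional heteroskedasticity, which we do not. For fixed parameters and a bounded order, information criteria are known to be consistent under nonstationarity (Pötscher, 1989; Nielsen, 2006). None of these papers determines what the Adaptive LASSO does in (1) when the roots are arbitrary.

We prove the following.

(i) Kock's estimator is oracle efficient whenever at most two roots are unrestricted. The number two cannot be raised.

(ii) The iterated Adaptive LASSO is oracle efficient for every configuration of roots. This holds along drifting parameters, with two moments, and with a growing number of lags.

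(iii) The number of rounds needed is at most the number of irrelevant variables, however collinear they are. This bound is attained up to one round, so no fixed number of rounds serves all autoregressions.

Iterating the weights was proposed by Bühlmann and Meier (2008) and Candès, Wakin and Boyd (2008). The idea that a further round helps with persistent regressors is due to Lee, Shi and Gao (2022). Our contribution is the termination bound and its consequences for (1).

Section 2 defines the estimators and Section 3 states the oracle theorems. Section 4 gives the finite sample result and the lower bounds, and Section 5 concludes. The Appendix contains the proofs.

## 2. Setup and Notation

Put $m=p+1$ and $\theta=(\theta_0,\dots,\theta_p)'=(\rho,\beta')'$, and write (1) as $\Delta y=X\theta^*+\epsilon$. Let $\hat\theta^0$ be the least squares estimator. For $r\ge0$, let $\hat\theta^{r+1}$ minimize

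$$\|\Delta y-X\theta\|^2+\lambda_T\sum_{j=0}^p\frac{|\theta_j|}{|\hat\theta^r_j|^{\gamma(j)}}, \tag{2}$$

where $\gamma(0)=\gamma_1>0$ and $\gamma(j)=\gamma_2>0$ for $j\ge1$. A variable with $\hat\theta_j^r=0$ is left out of all later rounds. Thus $\hat\theta^1$ is Kock's estimator, and each later round is an Adaptive LASSO with a new initial estimator.

For $u\in\mathbb R^m$ define

$$q_u(z)=u_0+(1-z)\sum_{j=1}^pu_jz^{j-1},\qquad \phi(z)=1-z-zq_{\theta^*}(z).$$

With $L$ the lag operator, $(Xu)_t=q_u(L)y_{t-1}$, and (1) reads $\phi(L)y_t=\epsilon_t$. Both $p$ and $\theta^*$ may depend on $T$.

**Assumption 1.** The following hold for an integer $k\ge1$ and a constant $K\ge1$, neither depending on $T$.

1. The $\epsilon_t$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
2. The values $y_{-p},\dots,y_0$ are independent of $(\epsilon_t)_{t\ge1}$, and their largest modulus is $O_p(m^K)$.
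3. $\phi=\phi_1\psi$ for real polynomials such that $\phi_1(z)=\prod_{i=1}^k(1-\zeta_iz)$ with complex $|\zeta_i|\le K$, and $1/K\le|\psi(z)|\le K$ for $|z|\le1$.
4. $m^2\log(2m)/T\to0$.

We call $k$ the number of unrestricted roots. Kock's setting has $k=1$ and $\zeta_1\in\{0,1\}$. If $p$ is fixed, every bounded sequence of parameters satisfies part 3 with $k=m$ and $\psi=1$.

### 2.1. Notation

Let $\mathcal A=\{0\le j\le p:\theta_j^*\ne0\}$. The oracle estimator $\tilde\theta$ is least squares on the columns $X_{\mathcal A}$, completed by zeros. Let $\Pi$ project onto the column space of $X$, and let $M$ project onto the orthogonal complement of that of $X_{\mathcal A}$. Norms are Euclidean unless marked otherwise. Set

$$R_0=\|\Pi\epsilon\|,\qquad s_j^2=[(X'X)^{-1}]_{jj},\qquad \tilde s_j^2=[(X_{\mathcal A}'X_{\mathcal A})^{-1}]_{jj},$$

$$\nu=\sum_{j\in\mathcal A}\frac{s_j}{|\theta_j^*|},\qquad \tilde\nu=\sum_{j\in\mathcal A}\frac{\tilde s_j}{|\theta_j^*|}.$$

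Up to the factor $\sigma$, the numbers $s_j\ge\tilde s_j$ are the standard errors in the full and the oracle regression. By Lemma 1 in the Appendix, with probability tending to one $X$ has full column rank and

$$s_j\le C\sqrt{m/T},\qquad \tilde s_j\le C\sqrt{|\mathcal A|/T}. \tag{3}$$

An estimator $\hat\theta$ is called *oracle efficient* if

$$P(\operatorname{sign}\hat\theta=\operatorname{sign}\theta^*)\to1\qquad\text{and}\qquad\|X(\hat\theta-\tilde\theta)\|\xrightarrow{p}0. \tag{4}$$

Under (4), every linear combination of $\hat\theta-\tilde\theta$ is negligible relative to its oracle standard error. So $\hat\theta$ inherits the rates and limit laws of $\tilde\theta$, including the exponential rates of explosive models.

## 3. Oracle results

We start with a single round.

**Theorem 1** (Two unrestricted roots). *Let $p$ be fixed and let Assumption 1 hold with $k\le2$. Suppose that*

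1. *$\lambda_TT^{(\gamma_2-1)/2}\to\infty$;*
2. *$\lambda_T\|MX_0\|^{\gamma_1-1}\xrightarrow{p}\infty$ along those $T$ for which $\rho^*=0$;*
3. *$\sum_{j\in\mathcal A}\big(s_j/|\theta_j^*|+\lambda_Ts_j/|\theta_j^*|^{\gamma(j)}\big)\xrightarrow{p}0$.*

*Then $\hat\theta^1$ is oracle efficient.*

For fixed $\theta^*$, condition 3 follows from $\lambda_T/\sqrt T\to0$ by (3). With a single root at one, $\|MX_0\|/T$ has a positive weak limit, so condition 2 becomes $\lambda_T/T^{1-\gamma_1}\to\infty$. Theorem 1 therefore contains Theorems 1 and 2 of Kock (2012), with the same tuning and two moments in place of four. It also covers I(2) processes, a pair of complex unit roots, a unit root together with an explosive root, and two explosive roots.

The next theorem is the main result.

**Theorem 2** (Arbitrary roots). *Let Assumption 1 hold with any $k$, let $\gamma_1=\gamma_2=1$, and suppose that*

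$$\frac{\lambda_T}{m\log(2m)}\to\infty,\qquad \sqrt{\lambda_T}\,\nu\xrightarrow{p}0,\qquad \lambda_T\tilde\nu\xrightarrow{p}0. \tag{5}$$

*Then $\hat\theta^r$, where $r$ may depend on $T$, is oracle efficient in each of the following cases:*

1. *$r\ge|\mathcal A^c|$;*
2. *$p$ is fixed and $r\ge\max(1,k-1)$;*
3. *$p\to\infty$ and $r\ge\log p$.*

*The last condition in (5) is needed only for the second half of (4).*

Consider any fixed autoregression of finite order that is nested in (1). By (3), the conditions (5) hold as soon as

$$m\log(2m)/\lambda_T\to0\qquad\text{and}\qquad\lambda_T/\sqrt T\to0.$$

For fixed $p$ these are exactly Kock's conditions for $\gamma_1=\gamma_2=1$, now valid for every $\theta^*\in\mathbb R^{p+1}$. They can be met whenever $p=o(\sqrt T/\log T)$. The user need not know $k$, since $p+1$ rounds always suffice.

Both theorems hold along arbitrary parameter sequences satisfying their conditions. Roots may approach each other or the unit circle at any speed and from either side. Some lower bound on the nonzero coefficients is unavoidable, as Leeb and Pötscher (2008) and Theorem 6 of Kock (2012) show. In (5) this bound is measured in standard errors.

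## 4. Finite sample analysis and lower bounds

The following result involves no probability and no time series structure.

**Theorem 3** (Finite termination). *Let $\Delta y=X\theta^*+\epsilon$ for any matrix $X$ of full column rank and any vector $\epsilon$. Let $\gamma_1=\gamma_2=1$ and suppose that*

$$\lambda_T>3(R_0+\lambda_T\nu)^2.$$

*Then for every $r\ge|\mathcal A^c|$,*

$$\operatorname{sign}\hat\theta^r=\operatorname{sign}\theta^*\qquad\text{and}\qquad\|X(\hat\theta^r-\tilde\theta)\|\le\lambda_T\tilde\nu.$$

Each round shrinks the irrelevant coefficients by a constant factor. That alone would give a number of rounds depending on the condition number of $X$, which grows exponentially in explosive models. The proof counts dimensions instead.

The extra rounds cannot be avoided.

**Theorem 4** (Too few rounds). *Let the errors be i.i.d. $N(0,1)$ and the initial values zero. Allow each round its own penalty level, possibly data dependent, in a deterministic interval $[0,\bar\lambda_T]$.*

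1. *Let $\Delta y_t=-\Delta y_{t-2}+\epsilon_t$, $p=3$, $\gamma_2\le1$ and $\bar\lambda_T=o(\sqrt T)$. Then $P(\hat\theta^1_{\mathcal A^c}=0)\to0$.*
2. *For every $n\ge1$ and $\gamma_1,\gamma_2>0$ there are $1<a_1<\dots<a_n$ with the following property. If $\phi(z)=(1-z)\prod_{i=1}^n(1-a_i^2z^2)$, $p=2n+1$ and $\bar\lambda_T=o(T)$, then*
$$P(\hat\theta^r_{\mathcal A^c}=0\text{ for some }r\le n)\to0.$$
*For $n=1$, any $a_1>1$ will do.*

Part 1 has the three unit roots $1$ and $\pm i$, so Theorem 1 does not extend to $k=3$ even without explosive roots. The mechanism is the one Lee, Shi and Gao (2022) found under cointegration. An irrelevant lag carries a trend not spanned by the relevant variables. It also enters a stationary combination, so its initial estimate is of order $T^{-1/2}$ and its weight is too small.

Part 2 shows that no choice of exponents helps when roots are explosive. The restriction $\bar\lambda_T=o(T)$ is already needed to retain the regressor in every stationary AR(1) (Kock, 2012, Theorem 5). A least squares refit is a round with zero penalty, so the case $n=3$ also defeats the twin procedure of Lee, Shi and Gao.

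In part 2 we have $|\mathcal A^c|=n+2$ and $k=2n+1$. Hence the count $|\mathcal A^c|$ is optimal up to one round. For fixed $p$, the worst case number of rounds with $k$ unrestricted roots lies between $\lceil k/2\rceil$ and $\max(1,k-1)$. The two bounds agree for $k\le3$.

## 5. Conclusion

The Adaptive LASSO with least squares weights tolerates two arbitrary roots in a Dickey–Fuller regression, and in general no more. Its iterates are oracle efficient whatever the roots, and the number of rounds required grows linearly with the number of unrestricted roots. The exact number for $k\ge4$ remains open. We have not treated deterministic terms, dependent errors or a data driven choice of $\lambda_T$.

## 6. Appendix

Positive constants $c,C$ do not depend on $T$ and may change from line to line. We abbreviate "with probability tending to one" by whp. In a bound stated for all vectors, the $O_p$ factor does not depend on the vector. The norm of a polynomial or power series is that of its coefficients, and $\|\cdot\|_{[n]}$ is the norm of the first $\lfloor n\rfloor$ entries. We identify $\mathbb R^S$ with the vectors supported on $S$, and write

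$$\lambda=\lambda_T,\qquad Z=MX_{\mathcal A^c},\qquad\delta^r=\hat\theta^r-\theta^*,\qquad b^r=\hat\theta^r_{\mathcal A^c}.$$

Since $X\delta^0=\Pi\epsilon$, we have $|\delta_j^0|\le s_jR_0$ and $\|Zb^0\|\le R_0$.

Two standard facts are used repeatedly.

**(F)** A causal filter whose transfer function is analytic and bounded by $K$ on the unit disc has norm at most $K$ with respect to each $\|\cdot\|_{[n]}$.

**(M)** If a random $n\times n$ matrix $\Xi\succeq0$ has $E\Xi\preceq\Gamma$, then $P(\Xi\not\preceq x\Gamma)\le n/x$. This is Markov's inequality for the normalized trace.

We first collect the required properties of the regressors. The filtering argument in (a) goes back to Lai and Wei (1985). The proof of (c) adapts the block small ball method of Simchowitz et al. (2018), the treatment of explosive components in Anderson (1959) and Lai and Wei (1983), and the recursion of Lai and Wei (1982).

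**Lemma 1.** *Under Assumption 1:*

*(a) whp $\|Xu\|^2\ge cT\|q_u\|^2$ for all $u$, and (3) holds;*

*(b) $\|Xu\|\le O_p(m^C\sqrt T)\|u\|_\infty$ for all $u$ such that $\phi_1$ divides $q_u$;*

*(c) $R_0^2=O_p(m\log(2m))$.*

*Proof.* By conditioning, it suffices to treat arbitrary deterministic initial values of size $O(m^K)$.

(a) For $t>m$ we have $\phi(L)(Xu)_t=q_u(L)\epsilon_{t-1}$. So (F) gives $\sum_{t=m+1}^T(q_u(L)\epsilon_{t-1})^2\le C\|Xu\|^2$. Consider the matrix with entries $T^{-1}\sum_{t=m+1}^T\epsilon_{t-i}\epsilon_{t-j}$, $1\le i,j\le m$. Its diagonal entries are at least $T^{-1}\sum_{t=m}^{T-m}\epsilon_t^2\xrightarrow{p}\sigma^2$. Its off-diagonal part has expected squared Frobenius norm at most $m^2\sigma^4/T\to0$. This proves the first claim.

The coefficients of $q_u$ are $u_0+u_1,\ u_2-u_1,\dots,u_{p+1}-u_p$, where $u_{p+1}=0$. Let $j'>j$ be the first index with $u_{j'}=0$. Then $\pm u_j$ is a sum of $j'-j$ of these coefficients. Hence $|u_j|\le|\operatorname{supp}u|^{1/2}\|q_u\|$. Since $s_j=\max\{|u_j|:\|Xu\|\le1\}$, and likewise for $\tilde s_j$ with $u\in\mathbb R^{\mathcal A}$, (3) follows.

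(b) Write $q_u=\phi_1h$. Exact division by $1-\zeta z$ increases the $\ell_1$ norm by a factor of at most $m$: divide from the lowest coefficient if $|\zeta|\le1$, and from the highest otherwise. So $\|h\|_1\le Cm^C\|u\|_\infty$. The series $\bar y=\phi_1(L)y$ solves $\psi(L)\bar y_t=\epsilon_t$, so by (F) its norm is $O_p(\sqrt T+m^C)$. Finally, $(Xu)_t=h(L)\bar y_{t-1}$.

(c) Tightness can be checked along subsequences. We may therefore assume that each $\zeta_i$ satisfies either

$$|\zeta_i|^T\le(2m)^C\qquad\text{or}\qquad T\log|\zeta_i|/\log(2m)\to\infty.$$

Factor $\phi_1=\phi_a\phi_e$ accordingly, and put $\chi=\phi_a\psi$ and $d=\deg\phi_e$. For large $T$ the polynomials $\phi_e$ and $\chi$ are real and coprime. Each $q_u$ is then uniquely $h\phi_e+g\chi$ with $\deg h<m-d$ and $\deg g<d$. Thus

$$Xu=W_1h+W_2g,\qquad (W_1h)_t=h(L)y^{(1)}_{t-1},\qquad(W_2g)_t=g(L)y^{(2)}_{t-1}.$$

Here $y^{(1)}=\phi_e(L)y$ and $y^{(2)}=\chi(L)y$ satisfy $\chi(L)y_t^{(1)}=\phi_e(L)y_t^{(2)}=\epsilon_t$. If one of the two blocks is empty, the corresponding step below is omitted.

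*Step 1: for all $h$,*

$$E\|W_1h\|^2\le O_p(m^C)\|W_1h\|^2_{[T/2]}. \tag{6}$$

Fix $B\ge3$. Constants in this step do not depend on $B$. Put $N=\lceil Bm\log(2m)\rceil$, $\ell=\lfloor T/(2N)\rfloor$ and $a=\lfloor\ell/(4k)\rfloor$. Then $N\ge2m$ and $\ell/m\to\infty$.

Let $\Phi(z)=\prod(1-\zeta^az^a)$, the product running over the factors $1-\zeta z$ of $\phi_a$. The first $T$ coefficients of $\Phi$ and of $1/\Phi$ have absolute sum at most $N^C$. If $\deg h<m$, then $\Phi\psi h/\chi=\Phi h/\phi_a$ is a polynomial of degree less than $m+ka\le\ell/2$. By (F),

$$\|h/\chi\|_{[T]}\le N^C\|\Phi\psi h/\chi\|_{[\ell/2]}\le N^C\|h/\chi\|_{[\ell/2]}. \tag{7}$$

Write $W_1h=\mu_h+\xi_h$, where $\mu_h$ is the mean. Then $(\xi_h)_t=\sum_{1\le s<t}f_{t-1-s}\epsilon_s$ with $f=h/\chi$. Split the first $N\ell$ observations into $N$ blocks of length $\ell$. Given the earlier errors, the restriction of $W_1h$ to a block has the form $\mu+\sum_s\epsilon_s\alpha_s$. Here $s$ runs over the block, the vectors $\mu,\alpha_s$ are fixed, and

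$$\sum_s\|\alpha_s\|^2=\tau^2:=\sum_{n<\ell}(\ell-1-n)f_n^2.$$

By (7), $E\|\xi_h\|^2\le\sigma^2T\|f\|^2_{[T]}\le N^C\tau^2$.

Let $\bar\epsilon$ be an independent copy of the errors and put $Y=\|\sum_s(\epsilon_s-\bar\epsilon_s)\alpha_s\|$. Then $EY^2=2\sigma^2\tau^2$. Jensen's inequality given the signs, followed by the Khintchine–Kahane inequality, gives $EY\ge c\tau$. By the Paley–Zygmund and triangle inequalities, each block has norm at least $c\tau$ with conditional probability at least $c$. So for fixed $h$, outside an event of probability at most $(1-c)^N$,

$$E\|\xi_h\|^2\le N^C\|W_1h\|_{[T/2]}^2. \tag{8}$$

By (M), outside an event of probability at most $2m/N$,

$$\|W_1h\|^2\le NE\|W_1h\|^2\quad\text{and}\quad\|\xi_h\|^2\le NE\|\xi_h\|^2\qquad\text{for all }h. \tag{9}$$

Since $\chi(L)(\mu_h)_t=0$ for $t>m$, the generating function of $\mu_h$ is a polynomial of degree less than $m$ divided by $\chi$. So (7) gives $\|\mu_h\|\le N^C(\|W_1h\|_{[T/2]}+\|\xi_h\|)$. Together with (8) and (9), this yields

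$$(E\|W_1h\|^2)^{1/2}\le N^{C_1}\|W_1h\|_{[T/2]}$$

for a constant $C_1$.

Apply this on a net of mesh $N^{-C_1-1}/2$ in the unit sphere of the norm $(E\|W_1h\|^2)^{1/2}$. By (9) the inequality extends to all $h$ at the cost of a factor 2. The total failure probability is at most

$$2m/N+(5N^{C_1+1})^m(1-c)^N.$$

This tends to zero as $B\to\infty$, uniformly in $m$, which proves (6).

*Step 2: for all $g$ and every fixed $C'$,*

$$E\|W_2g\|^2\le O_p(m^C)\|W_2g\|^2,\qquad\|W_2g\|_{[T/2]}\le o_p(m^{-C'})\|W_2g\|. \tag{10}$$

The rows of $W_2$ are the states $V_0,\dots,V_{T-1}$ of the companion form of $\phi_e(L)y^{(2)}_t=\epsilon_t$. This system is controllable, and (10) is invariant under deterministic changes of coordinates. Normalizing the controllability Gramian of the reversed system and taking a complex Schur form, we may assume

$$V_{t-1}=DV_t-\omega\epsilon_t,\qquad\sum_{n\ge0}D^n\omega\omega^\dagger D^{\dagger n}=I.$$

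Here $D$ is upper triangular, and its diagonal entries $z_i=1/\zeta_i$ are arranged by decreasing modulus. Since $DD^\dagger=I-\omega\omega^\dagger$, we have $\|D\|\le1$ and $\|\omega\|\le1$.

Let $Q$ be a contraction of size at most $d$ with spectral radius $\varrho<1$. The Cayley–Hamilton theorem, applied to $Q^{\lfloor n/d\rfloor}$, gives $\|Q^n\|\le2^d\varrho^{\lfloor n/d\rfloor}$. Consequently $\eta:=\|D^{\lfloor T/4\rfloor}\|=o(m^{-C'})$ for every $C'$.

Put $\Gamma=\sum_{n\ge0}D^nD^{\dagger n}\succeq I$. Row $i$ of $D^n$ involves only the block of $D$ with indices at least $i$, which is a contraction with spectral radius $|z_i|$. Thus $\Gamma_{ii}\le C/(1-|z_i|)$, and Hadamard's inequality gives

$$\det\Gamma\le C\prod_i(1-|z_i|)^{-1}. \tag{11}$$

The initial values act as additional inputs $\iota_1,\dots,\iota_d$ of size $O(m^C)$; that is, $V_0=\sum_{n\le d}D^{n-1}\omega\iota_n$. Put $\iota_n=0$ for $n>d$, and define

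$$\Psi(z)=\sum_{n\ge1}(\epsilon_n+\iota_n)z^{n-1},\qquad \kappa_t=\sum_{n\ge1}D^{n-1}\omega\epsilon_{t+n}.$$

Then $E\kappa_t\kappa_t^\dagger=\sigma^2I$, and

$$\bar V_t:=D^{T-1}V_t=D^{T-1-t}\Big(V_0+\sum_{n\le t}D^{n-1}\omega\epsilon_n\Big)=\Psi(D)D^{T-1-t}\omega-D^{T-1}\kappa_t.$$

The middle expression shows that

$$E\sum_{t<T}\bar V_t\bar V_t^\dagger\preceq Cm^C\Gamma,\qquad E\sum_{t<T/2}\bar V_t\bar V_t^\dagger\preceq Cm^C\eta^2\Gamma. \tag{12}$$

For $n\le T/2$ we have $D^{T-1}D^{\dagger(T-1)}\preceq\eta^2D^nD^{\dagger n}$. Summing over these $n$ gives $TD^{T-1}D^{\dagger(T-1)}\preceq2\eta^2\Gamma$. Also $\sum_{n<T}D^n\omega\omega^\dagger D^{\dagger n}\succeq(1-\eta^2)I$. The last expression for $\bar V_t$ and (M) now give

$$\sum_{t<T}\bar V_t\bar V_t^\dagger\succeq\tfrac12(1-\eta^2)\Psi(D)\Psi(D)^\dagger-O_p(\eta^2)\Gamma. \tag{13}$$

To bound $\Psi(D)$ from below we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). With $\mathcal Q(Y,l)=\sup_xP(x\le Y\le x+l)$, it states that for independent real $Y_n$ and $0<l\le l'$,

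$$\mathcal Q\Big(\sum_nY_n,l'\Big)\le C\frac{l'}l\Big(\sum_n\big(1-\mathcal Q(Y_n,l)\big)\Big)^{-1/2}.$$

Fix $i$ and $B\ge1$, and put $\varsigma=1-|z_i|$. Since $|z_i|\ge1/K$, the first $\lceil B/\varsigma\rceil$ powers $z_i^{n-1}$ have modulus at least $c^B$. For either the real or the imaginary part, at least half of these powers have that part of modulus at least $c^B/2$. Choose $l_0$ with $\mathcal Q(\epsilon_1,l_0)<1$. Apply the inequality to the corresponding terms, conditionally on the others, with $l=l_0c^B/2$ and $l'=l/\sqrt\varsigma$. This gives

$$P\big(\sqrt\varsigma\,|\Psi(z_i)|\le l/2\big)\le C/\sqrt B.$$

Let $\Omega=\Gamma^{-1/2}\Psi(D)\Psi(D)^\dagger\Gamma^{-1/2}$. Its determinant is $\prod_i|\Psi(z_i)|^2/\det\Gamma$, so the last display and (11) give $1/\det\Omega=O_p(1)$. Moreover $E\Psi(D)\Psi(D)^\dagger\preceq Cm^C\Gamma$, so $\operatorname{tr}\Omega=O_p(m^C)$. As $d\le k$, it follows that $\|\Omega^{-1}\|=O_p(m^C)$. By (13), $\Gamma\preceq O_p(m^C)\sum_{t<T}\bar V_t\bar V_t^\dagger$. With (12) and (M), this proves (10).

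*Step 3: conclusion.* By (M), (6) and (10),

$$\|W_1h\|\le O_p(m^C)\|W_1h\|_{[T/2]}\le O_p(m^C)\|Xu\|+o_p(1)\|W_2g\|.$$

Since $\|W_2g\|\le\|Xu\|+\|W_1h\|$, both $\|W_1h\|$ and $\|W_2g\|$ are at most $O_p(m^C)\|Xu\|$. Using (6) and (10) once more, $H:=EX'X\preceq O_p(m^{C_2})X'X$ for a constant $C_2$. The matrix $H$ is positive definite for large $T$, by (a).

Let $x_t'$ be the rows of $X$ and fix $B\ge1$. Put $J_t=\sum_{s\le t}x_s\epsilon_s$ and $G_t=H/(Bm^{C_2})+\sum_{s\le t}x_sx_s'$. Since $G_t$ is known at time $t-1$ and $G_t\succeq G_{t-1}$,

$$EJ_t'G_t^{-1}J_t\le EJ_{t-1}'G_{t-1}^{-1}J_{t-1}+\sigma^2Ex_t'G_t^{-1}x_t.$$

Also $x_t'G_t^{-1}x_t=1-\det G_{t-1}/\det G_t\le\log(\det G_t/\det G_{t-1})$. Summing and using the concavity of $\log\det$, we obtain

$$EJ_T'G_T^{-1}J_T\le\sigma^2m\log(1+Bm^{C_2}).$$

For large $B$, the event $G_T\preceq2X'X$ has probability arbitrarily close to one for all large $T$. On this event $R_0^2\le2J_T'G_T^{-1}J_T$, and (c) follows. □

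The next lemma eliminates the relevant variables from a single round. It is deterministic and assumes only that $X$ has full column rank.

**Lemma 2.** *Let $\hat\theta$ minimize $\|\Delta y-X\theta\|^2+\sum_jw_j|\theta_j|$, where the $w_j\in[0,\infty]$ are finite on $\mathcal A$. Put $\delta=\hat\theta-\theta^*$ and $b=\hat\theta_{\mathcal A^c}$, and let $R\ge R_0+\frac12\sum_{j\in\mathcal A}w_js_j$. Then:*

*(a) $\|X\delta\|\le R$ and $|\delta_j|\le s_jR$ for all $j$;*

*(b) $b$ minimizes $\|e-Zb\|^2+\sum_{j\notin\mathcal A}w_j|b_j|$ for some $e$ with $\|e\|\le R$;*

*(c) if $b=0$, then $\|X(\hat\theta-\tilde\theta)\|\le\frac12\sum_{j\in\mathcal A}w_j\tilde s_j$.*

*Proof.* The vector $g=2X'(\epsilon-X\delta)$ is a subgradient of the penalty at $\hat\theta$, so $|g_j|\le w_j$. Let $\bar g$ equal $g$ on $\mathcal A$ and zero elsewhere. Put $\bar e=\Pi\epsilon-\frac12X(X'X)^{-1}\bar g$. Column $j$ of $X(X'X)^{-1}$ has norm $s_j$, so $\|\bar e\|\le R$. Moreover,

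$$2X'(\bar e-X\delta)=g-\bar g.$$

Multiplying by $\delta'$ gives $\langle X\delta,\bar e-X\delta\rangle\ge0$, which proves (a). The rows in $\mathcal A$ show that $\bar e-X\delta=M\bar e-Zb$. The other rows are then the optimality conditions in (b), with $e=M\bar e$. If $b=0$, then $X(\hat\theta-\tilde\theta)=-\frac12X_{\mathcal A}(X_{\mathcal A}'X_{\mathcal A})^{-1}g_{\mathcal A}$, which proves (c). □

The following lemma explains why two roots cost nothing.

**Lemma 3.** *Let $p$ be fixed and let Assumption 1 hold. There is a subspace $U^\circ$ of $\mathbb R^{\mathcal A^c\setminus\{0\}}$, of codimension at most $(k-2)_+$, on which $\|Zu\|\le O_p(\sqrt T)\|u\|_\infty$.*

*Proof.* Move the factors with $|\zeta_i|<1/2$ from $\phi_1$ into $\psi$. Assumption 1 still holds with a larger $K$, and the leading coefficient of $\phi_1$ is now bounded away from zero.

Let $U^\circ$ consist of those $u\in\mathbb R^{\mathcal A^c\setminus\{0\}}$ for which the remainder of $zq_u(z)$ modulo $\phi_1$ has the form $\alpha_0+\alpha_1z$. This imposes at most $(k-2)_+$ linear restrictions, and $|\alpha_0|+|\alpha_1|\le C\|u\|_\infty$. Put

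$$\bar u=u-\alpha_0\theta^*-(\alpha_0+\alpha_1)(1,0,\dots,0)'.$$

If $0\notin\mathcal A$, then $\phi_1(1)=0=q_u(1)$, so $\alpha_0+\alpha_1=0$. In either case, then, $\bar u-u$ is supported on $\mathcal A$, and $Zu=MX\bar u$. Since $zq_{\theta^*}=1-z-\phi$,

$$zq_{\bar u}=zq_u-\alpha_0-\alpha_1z+\alpha_0\phi.$$

Hence $\phi_1$ divides $q_{\bar u}$. As $\theta^*$ is bounded, Lemma 1(b) applied to $\bar u$ completes the proof. □

*Proof of Theorem 1.* By Lemma 1, $R_0=O_p(1)$ and $\|b^0\|=O_p(T^{-1/2})$. Let $w_j=\lambda|\hat\theta_j^0|^{-\gamma(j)}$. Condition 3 gives $\hat\theta_j^0/\theta_j^*\xrightarrow{p}1$ on $\mathcal A$, and hence $\sum_{j\in\mathcal A}w_js_j\xrightarrow{p}0$. So Lemma 2 applies with $R=O_p(1)$, and the signs on $\mathcal A$ are correct whp.

As $k\le2$, Lemma 3 gives $\|Z_j\|=O_p(\sqrt T)$ for $j\in\mathcal A^c\setminus\{0\}$. For these $j$, condition 1 yields $w_j/\|Z_j\|\xrightarrow{p}\infty$. If $0\notin\mathcal A$, then

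$$\|Z_0\||b_0^0|\le\|Zb^0\|+\sum_{j\in\mathcal A^c\setminus\{0\}}\|Z_j\||b_j^0|=O_p(1).$$

By condition 2,

$$\frac{w_0}{\|Z_0\|}=\frac{\lambda\|Z_0\|^{\gamma_1-1}}{(\|Z_0\||b_0^0|)^{\gamma_1}}\xrightarrow{p}\infty.$$

So whp $2|Z_j'e|\le w_j$ for all $j\notin\mathcal A$, and the unique minimizer in Lemma 2(b) is zero. Lemma 2(c) gives the second half of (4). □

Theorems 2 and 3 rest on the dimension count below. Let $S_r$ be the support of $b^r$, and put $|u|_r=\max_{j\in S_r}|u_j/b_j^r|$ for $u\in\mathbb R^{S_r}$. Given $R$, call a subspace $U\subseteq\mathbb R^{S_r}$ *$r$-flat* if

$$\|Zu\|\le\tfrac32R\,|u|_r\qquad\text{for all }u\in U.$$

**Lemma 4.** *Let $X$ have full column rank, let $\gamma_1=\gamma_2=1$, and suppose that $R\ge R_0+\lambda\nu$ and $\lambda>3R^2$. Then for all $r\ge0$:*

*(a) $|\delta^r_j|\le|\theta_j^*|/2$ for $j\in\mathcal A$, and $b^r=0$ implies $\|X(\hat\theta^r-\tilde\theta)\|\le\lambda\tilde\nu$;*

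*(b) $|b_j^{r+1}|\le\dfrac{R^2}{2\lambda}|b_j^r|$ for $j\notin\mathcal A$;*

*(c) if some $r$-flat subspace has codimension at most $d$ in $\mathbb R^{S_r}$, then $b^{r+d+1}=0$.*

*Proof.* For $j\in\mathcal A$ we have $s_jR/|\theta_j^*|\le\nu R\le R^2/\lambda<1/3$. So (a) holds for $r=0$. If it holds for $r$, the weights of the next round satisfy $w_j\le2\lambda/|\theta_j^*|$ on $\mathcal A$. Lemma 2 then applies with this $R$ and gives (a) for $r+1$.

Write $b=b^{r+1}$. By Lemma 2(b) there is an $e$ with $\|e\|\le R$ and $\|e-Zb\|\le R$ such that

$$2Z_j'(e-Zb)=\lambda\operatorname{sign}(b_j)/|b_j^r|,\qquad j\in S_{r+1}. \tag{14}$$

Multiplying by $b_j$ and summing gives

$$0\le\lambda\sum_{j\in S_{r+1}}|b_j/b_j^r|=2\langle Zb,e-Zb\rangle\le R^2/2.$$

This proves (b), and it also shows that $\|Zb\|\le R$.

For (c), let $U$ be $r$-flat of codimension at most $d$, and suppose that $b\ne0$. The space $V=U\cap\mathbb R^{S_{r+1}}$ has codimension at most $d$ in $\mathbb R^{S_{r+1}}$. We claim that no $v\in V$ has $v_j/b_j>0$ for all $j\in S_{r+1}$. For such a $v$, (14) would give

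$$\lambda|v|_r\le\lambda\sum_{j\in S_{r+1}}|v_j/b_j^r|=2\langle Zv,e-Zb\rangle\le3R^2|v|_r,$$

contrary to $\lambda>3R^2$. In particular $b\notin V$. So $d\ge1$, and $V+\mathbb Rb$ has codimension at most $d-1$.

It remains to show that $V+\mathbb Rb$ is $(r+1)$-flat. Take $u=v+\alpha b$ with $v\in V$ and $|u|_{r+1}\le1$. If $|\alpha|>1$, the ratios $v_j/b_j=u_j/b_j-\alpha$ would all have the same strict sign, contradicting the claim for $v$ or $-v$. Thus $|\alpha|\le1$. By (b), $|v_j|\le2|b_j|\le|b_j^r|/3$. Therefore

$$\|Zu\|\le\|Zv\|+\|Zb\|\le\tfrac12R+R.$$

Each round with a nonzero outcome thus lowers the codimension, and this can happen at most $d$ times. □

*Proof of Theorem 2.* Put $R=R_0+\lambda\nu$. By Lemma 1(c) and the first two conditions in (5), $R^2/\lambda\xrightarrow{p}0$. So Lemma 4 applies whp. In view of its part (a), it suffices to show that $b^r=0$ whp. Once $b^r$ vanishes it stays zero.

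*Case 1.* If $b^0\ne0$, the line $\mathbb Rb^0$ is $0$-flat, because $\|Zb^0\|\le R_0$. Its codimension is at most $|\mathcal A^c|-1$. Lemma 4(c) gives $b^{|\mathcal A^c|}=0$.

*Case 2.* Let $V=U^\circ\cap\mathbb R^{S_0}$. Since $\|b^0\|=O_p(T^{-1/2})$, Lemma 3 gives $\|Zv\|\le O_p(1)|v|_0$ on $V$. If $0\notin S_0$, put $U=V$. Otherwise put $U=V+\mathbb Rb^0$. In the latter case every $v\in V$ has $v_0=0$, so $u=v+\alpha b^0$ implies $|\alpha|\le|u|_0$ and $|v|_0\le2|u|_0$.

In both cases $U$ has codimension at most $(k-2)_+$ in $\mathbb R^{S_0}$, and $\|Zu\|\le R'|u|_0$ on $U$ for some $R'=O_p(1)$. Lemma 4 with $\max(R,R')$ in place of $R$ gives $b^{(k-2)_++1}=0$ whp.

*Case 3.* Let $r_0=\lceil\frac12\log m\rceil$, and let $U$ consist of those $u\in\mathbb R^{S_{r_0}}$ for which $\phi_1$ divides $q_u$. Its codimension is at most $k$. By Lemma 1(b), Lemma 4(b) and (3), on $U$ we have

$$\|Zu\|\le O_p(m^C\sqrt T)\,\|b^{r_0}\|_\infty|u|_{r_0}\le O_p(m^C)\Big(\frac{R^2}{2\lambda}\Big)^{r_0}R\,|u|_{r_0}.$$

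Since $R^2/\lambda\xrightarrow{p}0$, the factor $(R^2/(2\lambda))^{r_0}$ is whp smaller than any prescribed negative power of $m$. So $U$ is $r_0$-flat whp, and then $b^{r_0+k+1}=0$. Finally, $r_0+k+1\le\log p$ for large $T$. □

*Proof of Theorem 3.* Lemma 4 applies with $R=R_0+\lambda\nu$. The argument of Case 1 above is deterministic and gives $b^r=0$ for $r\ge|\mathcal A^c|$. Now use Lemma 4(a). □

*Proof of Theorem 4.* In both parts $\theta^*$ is fixed and $\bar\lambda_T=o(T)$. Induction over the finitely many rounds, using Lemma 1 and Lemma 2(a), shows that whp

$$|\hat\theta_j^r|\ge|\theta_j^*|/2\ \ (j\in\mathcal A),\qquad\|X\delta^r\|\le R_0+C\bar\lambda_T/\sqrt T. \tag{15}$$

In particular the weights on $\mathcal A$ are at most $C\bar\lambda_T$.

*Part 1.* Here $\mathcal A=\{2\}$ and $X_3=\epsilon_{-1}-X_1$, where $\epsilon_{-1}=(0,\epsilon_1,\dots,\epsilon_{T-1})'$. We use the following results of Chan and Wei (1988) for the polynomial $(1-z)(1+z^2)$.

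- The Gram matrix of $X_0,X_1,X_2$, divided by $T^2$, has an almost surely nonsingular weak limit.
- $X_1'X_2=o_p(T^2)$.
- $X_1'\epsilon/T$ converges weakly to a nonzero multiple of Lévy's area, which has no atoms.

For $j\le2$, a second moment calculation shows that $X_j'\epsilon$ and $X_j'\epsilon_{-1}$ are $O_p(T)$. Hence $\sqrt T\,b_3^0=\epsilon_{-1}'\epsilon/\sqrt T+o_p(1)$ is asymptotically standard normal. The weight of variable 3 is therefore $O_p(\bar\lambda_TT^{\gamma_2/2})=o_p(T)$.

On the event $b^1=0$, the vector $X\delta^1$ is a multiple of $X_2$ of norm $O_p(1)$, so $X_3'X\delta^1=o_p(T)$. The optimality condition for variable 3 then forces $|X_1'\epsilon|\le o_p(T)$. The probability of this tends to zero.

*Part 2.* Put $a_0=1$, $v_i=a_i^{-2}$ and $\gamma=\max(1,\gamma_1,\gamma_2)$. Choose the $a_i$ so that $a_{i+1}>a_i^\gamma$, and so that every square submatrix of the matrix with rows

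$$\big((1-v_i)^{-1},1,v_i,\dots,v_i^n\big),\qquad i=1,\dots,n, \tag{16}$$

is nonsingular. This is possible because the functions in (16) are linearly independent, so each minor is a nonzero rational function of the $v_i$. For $n=1$ there is no restriction beyond $a_1>1$.

We have $\mathcal A=\{2,4,\dots,2n\}$. Define

$$F_u(v)=\frac{u_0}{1-v}+\sum_{l=0}^nu_{2l+1}v^l,\qquad G_u(v)=\frac{u_0}{1-v}+\sum_{l=0}^{n-1}u_{2l+2}v^l.$$

Then $q_u(z)/(1-z)=F_u(z^2)+zG_u(z^2)$, and $F_u$ depends only on $u_{\mathcal A^c}$.

For $\zeta\in\{\pm a_1,\dots,\pm a_n\}$ put $\xi_\zeta=\sum_{s\ge1}\zeta^{-s}\epsilon_s$ and $d_\zeta=(|\zeta|^{-T}\zeta^{t-1})_{t\le T}$. The series $(1-\zeta L)^{-1}\epsilon_{t-1}$, started at zero, differs from $\zeta^{t-1}\xi_\zeta$ by a stationary series. Expanding $q_u/\phi$ in partial fractions therefore gives

$$Xu=\sum_{i=1}^na_i^T\big(F_u(v_i)f_i+G_u(v_i)g_i\big)+\Xi u,\qquad\|\Xi\|=O_p(T). \tag{17}$$

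Here $\Xi$ collects the stationary and random walk terms, and for nonzero constants $c_\zeta$,

$$f_i=\sum_{\zeta=\pm a_i}c_\zeta\xi_\zeta d_\zeta,\qquad g_i=\sum_{\zeta=\pm a_i}\zeta^{-1}c_\zeta\xi_\zeta d_\zeta.$$

After a change of signs of the $d_\zeta$, their Gram matrix converges to the positive definite matrix $(1/(\zeta\zeta'-1))$. Also $\xi_\zeta\ne0$ almost surely. So the Gram matrix of the $2n$ vectors $f_i,g_i$ and its inverse are $O_p(1)$. From (15) and (17), for $r\le n$,

$$|F_{\delta^r}(v_i)|+|G_{\delta^r}(v_i)|=O_p(Ta_i^{-T}),\qquad\|\delta^r\|\le C\|b^r\|+O_p(Ta_1^{-T}). \tag{18}$$

The second bound follows from the first by solving a Vandermonde system for $\delta_{\mathcal A}^r$.

We prove by induction that whp

$$\|b^r\|\ge T^{-2}a_r^{-T},\qquad r=0,\dots,n. \tag{19}$$

Since $\deg\phi=p$, the vector $\epsilon_{-1}$ lies in the column space of $X$. Hence $\epsilon_{-1}'\epsilon=\epsilon_{-1}'X\delta^0$. On the event $\|b^0\|<T^{-2}$, (17) and (18) place $X\delta^0$ within $O_p(1/T)$ of the deterministic span of the $d_\zeta$. The projection of $\epsilon_{-1}$ on this span is $O_p(1)$, and $\|X\delta^0\|=O_p(1)$. So $\epsilon_{-1}'\epsilon=O_p(1)$ on that event. As $\epsilon_{-1}'\epsilon/\sqrt T$ is asymptotically standard normal, (19) holds for $r=0$.

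Suppose that (19) holds for some $r<n$. By (18), $F_{\delta^r}(v_i)=o_p(\|b^r\|)$ for $i>r$. Let $J$ index the $n-r$ entries of $b^r$ of largest modulus. Inverting the submatrix of (16) with rows $i>r$ and columns $J$ gives

$$\|b_J^r\|\le C\|b^r_{\mathcal A^c\setminus J}\|+o_p(\|b^r\|).$$

So whp some entry outside $J$, and hence every entry in $J$, has modulus at least $c\|b^r\|$. In round $r+1$ the weights on $J\cup\mathcal A$ are thus at most $T^Ca_r^{\gamma T}$ whp. By optimality, the residual $\hat e=\epsilon-X\delta^{r+1}$ satisfies

$$|X_j'\hat e|\le T^Ca_r^{\gamma T}\ \ (j\in J\cup\mathcal A),\qquad |X_j'\hat e|\le CT\ \ (j\in\mathcal A).$$

By (15) we also have $\|\hat e\|=O_p(\sqrt T)$.

For any $i$, choose a bounded $u\in\mathbb R^{\mathcal A}$ with $G_u(v_l)=\mathbf 1\{l=i\}$ for all $l$. Then (17) gives $a_i^T|g_i'\hat e|=O_p(T^C)$.

For $i>r$, choose a bounded $u\in\mathbb R^{J\cup\mathcal A}$ with $F_u(v_l)=\mathbf 1\{l=i\}$ for $l>r$ and $G_u(v_l)=0$ for all $l$. Then (17) gives $a_i^T|f_i'\hat e|=O_p(T^Ca_r^{\gamma T})$.

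Consequently, the projection of $\hat e$ on the span of $g_1,\dots,g_n,f_{r+1},\dots,f_n$ is $o_p(1)$. Let $\omega$ be a unit vector in this span which is orthogonal to all the listed vectors except $f_{r+1}$. By (17) and (18),

$$|\omega'\epsilon|\le|\omega'\hat e|+|\omega'X\delta^{r+1}|\le o_p(1)+O_p(a_{r+1}^T)\|b^{r+1}\|. \tag{20}$$

The vector $\omega$ can be taken to be a function of the $\xi_\zeta$, and it lies in the span of the $d_\zeta$. That span is asymptotically orthogonal to the sequences $(\zeta^{-s})_{s\ge1}$ which define the $\xi_\zeta$. Given the $\xi_\zeta$, the variable $\omega'\epsilon$ is therefore normal with variance tending to one. So $1/|\omega'\epsilon|=O_p(1)$, and (20) yields (19) for $r+1$. □
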